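\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Kb}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\vu}{\boldsymbol{u}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}

\title{Worst-Case Sparsity of Quadratically Stabilizing\\
Control Packets for Single-Input Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a reachable single-input linear plant which receives packets of $N$
tentative inputs over a channel that drops at most $N-1$ packets in a row. We ask
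how many entries of a packet must be nonzero if a quadratic Lyapunov function is
to decrease from each reception to the next. Let $M$ be the product of the moduli
of the eigenvalues outside the unit circle. A threshold rule needs at most
$\max\{1,\lceil 9(1-M^{-2})N\rceil\}$ nonzero entries, and a second rule needs at
most $(1-M^{-2})N+O(\sqrt{N\ln N})$. Neither bound depends on the plant order.
Conversely, for every $M>1$ and $N$ there is a plant for which
$(1-M^{-1/10})N$ entries are needed to keep any convex body invariant. These
results determine, up to absolute constants, the worst-case sparsity over plants
of order at most $n$ with given $M>1$: it is
$\min\{n,\lceil(1-M^{-2})N\rceil\}$. We also give plants for which one entry
suffices, whereas the $\ell^0$ design of Nagahara, Quevedo and \O stergaard, under
every tuning allowed by their stability theorem, needs all $N$ entries at some
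state.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A controller which reaches its actuator through a lossy network can protect itself
by planning ahead. In \emph{packetized predictive control} (PPC), every packet
carries inputs for the next $N$ instants, and the actuator plays out the most
recent packet until another one arrives \cite{Bem98,QueNes11}. Longer outages call
for longer packets, and these consume bandwidth.

To make packets compressible, Nagahara, Quevedo and \O stergaard
\cite{NQO12,NQO14} proposed to minimize the number of nonzero entries subject to a
quadratic cost constraint, either exactly or by orthogonal matching pursuit (OMP).
With a suitable tuning, a quadratic Lyapunov function then decreases from one
reception to the next. The sparsity obtained is assessed by simulation. Analytical
bounds are listed as future work in \cite{NQO14}, where Remark~2 also notes that a
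sparsity level fixed in advance would simplify coding, but that a level which
guarantees stability is hard to estimate.

The present work determines how sparse packets can be made, in the worst case,
while this Lyapunov guarantee is retained. Deadbeat control shows that $n$ entries
suffice for a single-input plant of order $n$. We show that there is a second
bound, which involves only the horizon and the \emph{Mahler measure}
\begin{equation}
 M\eq\prod_{i=1}^n\max\{1,|\lambda_i|\},\qquad\text{through}\qquad
 q_\star\eq1-M^{-2}\le2\ln M,
 \label{eq:M}
\end{equation}
where $\lambda_1,\dots,\lambda_n$ are the plant eigenvalues. Namely,
$\max\{1,\lceil9q_\star N\rceil\}$ entries suffice. In particular, a single
nonzero entry covers a horizon of order $1/\ln M$, however many unstable modes
there are. Over plants of order at most $n$ with given $M>1$, the smaller of the
two bounds is optimal up to a constant factor. This remains so if ellipsoids are
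replaced by arbitrary convex invariant sets.

Several earlier works are related. The analysis of \cite{NQO14} was extended to
bounded disturbances in \cite{BNO21}. Oishi, Iwata and Nagahara \cite{OIN26} show
that infinite-horizon $\ell^1$-optimal inputs vanish after an explicit time, which
depends on the initial state and on the unstable part of the plant, including its
dimension. Other forms of sparse control are treated in \cite{NQN16} and surveyed
in \cite{Survey26}. The Mahler measure is known to determine the coarsest
quantizer compatible with a quadratic Lyapunov function \cite{EliMit01,FuXie05}.
The number $q_\star$ is the critical delivery probability for mean-square
stabilization under independent losses \cite{Eli05,Sch07}. That result is our
starting point, but it controls only an average over random actuation patterns.
PPC requires one pattern which works at every instant of the horizon, since the
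next reception may come at any of them. To our knowledge, neither
order-independent sparsity bounds under this requirement nor matching lower bounds
were known.

Section~\ref{sec:ppc} describes the loop and defines the sparsity to be studied.
Section~\ref{sec:design} presents two packet designs, which are analyzed in
Section~\ref{sec:stability}. Lower bounds are proved in Section~\ref{sec:lower}.
Section~\ref{sec:example} compares the results with the $\ell^0$ design, and
Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation:}
We write $\|x\|_P^2=x^\top Px$, $\|x\|_2$ for the Euclidean norm, and $\|\vu\|_0$
for the number of nonzero entries of $\vu$. The unit coordinate vectors are
$e_1,\dots,e_n$. A convex body is a compact convex set with nonempty interior, and
$\vol_d$ is $d$-dimensional volume.

\section{Packetized Control with Bounded Dropouts}
\label{sec:ppc}
The plant is
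\[
 x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\R^n,\quad u(k)\in\R,
\]
and $(A,B)$ is reachable throughout. A \emph{packet law} is any map
$x\mapsto\vu(x)=[u_0,\dots,u_{N-1}]^\top$. At time $k$ the controller sends
$\vu(x(k))$. If the last packet received was sent at time $k-i$, then the actuator
applies its entry $u_i$. The predictions associated with $x$ and a packet are
\[
 x'_0=x,\qquad x'_{i+1}=Ax'_i+Bu_i,\quad i=0,\dots,N-1.
\]

\begin{ass}[Dropouts]
\label{ass:drop}
The packet sent at time $0$ arrives, and at most $N-1$ successive packets are lost.
\end{ass}

Under this assumption, the state at the next reception can be any of
$x'_1,\dots,x'_N$. This leads to the following notion.

\begin{defn}[Quadratically stabilizing packets]
\label{def:qs}
A packet law is \emph{quadratically stabilizing} if there are $P>0$ and
$\alpha\in[0,1)$ such that
\begin{equation}
 \|x'_i\|_P^2\le\alpha\|x\|_P^2,\qquad x\in\R^n,\quad i=1,\dots,N.
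 \label{eq:qs}
\end{equation}
We denote by $s_N(A,B)$ the least $s$ for which some quadratically stabilizing law
has $\|\vu(x)\|_0\le s$ for all $x$.
\end{defn}

Assumption~\ref{ass:drop} and \eqref{eq:qs} give
$\|x(k)\|_P^2\le\alpha^{\lceil k/N\rceil}\|x(0)\|_P^2$ for $k\ge1$, so the loop is
exponentially stable. The $\ell^0$ and OMP laws of \cite{NQO12} satisfy
\eqref{eq:qs}; see \cite[Lemma~13 and Theorem~14]{NQO14}. So does the deadbeat law
$u_i=K(A+BK)^ix$, with $A+BK$ nilpotent and $P$ any strict Lyapunov matrix for
$A+BK$. Hence
\begin{equation}
 s_N(A,B)\le\min\{n,N\}.
 \label{eq:trivial}
\end{equation}

\section{Packet Design via Thresholding}
\label{sec:design}
Both designs start from a low-gain Riccati solution. The following fact is known
\cite{EliMit01,FuXie05,Sch07}. We include a short proof, which also shows how to
compute the matrix involved.

\begin{lem}
\label{lem:ric}
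For each $q_0\in(q_\star,1)$ there are $\delta\in(0,1)$ and $P_0>0$, with
$B^\top P_0B=1$, such that $V(x)\eq\|x\|_{P_0}^2$ and $w(x)\eq B^\top P_0Ax$
satisfy
\begin{equation}
 V(Ax)\le(1-\delta)V(x)+q_0\,w(x)^2,\qquad x\in\R^n.
 \label{eq:ric}
\end{equation}
\end{lem}

\begin{proof}
For $\eta>0$, let $X>0$ be the stabilizing solution of
\[
 X=A^\top XA-(1+\beta)^{-1}A^\top XBB^\top XA+\eta I,\qquad\beta\eq B^\top XB.
\]
With $P_0=X/\beta$ we obtain
$V(Ax)-V(x)=\frac{\beta}{1+\beta}w(x)^2-\frac\eta\beta\|x\|_2^2$.
Let $a$ and $a_c$ be the open-loop and the optimal closed-loop characteristic
polynomials. The return difference identity \cite[Ch.~11]{AstWit97} states that
\[
 (1+\beta)\,|a_c(z)/a(z)|^2=1+\eta\|(zI-A)^{-1}B\|_2^2
\]
for $|z|=1$ with $a(z)\neq0$. Take logarithms and average over the circle. By
Jensen's formula, the left side gives $\ln(1+\beta)-2\ln M$. The logarithm of the
right side has only logarithmic singularities, so its average tends to $0$ as
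$\eta\downarrow0$, by dominated convergence. Thus $\beta/(1+\beta)\to q_\star$,
and any sufficiently small $\eta$ will do.
\end{proof}

Since $V(B)=1$, we have
\begin{equation}
 V(Ax-vB)=V(Ax)-2vw(x)+v^2,\qquad w(x)^2\le V(Ax).
 \label{eq:square}
\end{equation}
A zero entry therefore raises $V$ by at most $q_0w(x)^2$, while the entry $-w(x)$
lowers it by at least $(1-q_0)w(x)^2$. If $|w|$ were constant along the
prediction, one nonzero entry would pay for about $1/q_0$ zeros. The difficulty is
that $|w|$ may grow quickly, so that past savings do not cover the next zero. We
overcome this by \emph{subtracting} from $V$ a multiple of the future values of
$w^2$. When large values lie ahead, the modified function decreases without any
input.

\begin{alg}[Spaced entries]
\label{alg:one}
Fix an integer $\ell\ge1$ with $\ell q_\star<1/9$, and take $V,w$ from
Lemma~\ref{lem:ric} with $q_0=1/(9\ell)$. For $i=0,\dots,N-1$:
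\begin{enumerate}
\item If one of the preceding $\ell$ entries of this packet is nonzero, set
$u_i=0$.
\item Otherwise, if $\sum_{j=1}^{\ell}w(A^jx'_i)^2\ge2\ell\,w(x'_i)^2$, set
$u_i=0$.
\item Otherwise, set $u_i=-(1+\theta_i)w(x'_i)$, for any $\theta_i$ with
$|\theta_i|\le1/10$.
\end{enumerate}
\end{alg}

The factor $1+\theta_i$ allows each entry to be rounded before $x'_{i+1}$ is
computed. For instance, the memoryless scalar quantizer with levels
$\pm(11/9)^j$, $j\in\mathbb Z$, can be used for all plants and horizons.

The second design has a smaller leading constant. It keeps a running account of
savings, an idea familiar from dynamic event triggering \cite{Gir15}. Put
\begin{equation}
 q\eq q_\star+\frac2N,\qquad\Lambda\eq\ln(34N^3),\qquad
 \tau\eq q+\sqrt{\frac{2q\Lambda}{N}}+\frac{2\Lambda}{N},
 \label{eq:tau}
\end{equation}
and suppose that $\tau<1$. Take $V,w$ from Lemma~\ref{lem:ric} with $q_0=q-1/N$.
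Let $Cx\eq Ax-w(x)B$ and, for a quadratic form $f$, let
\[
 (\Lop f)(x)\eq qf(Cx)+(1-q)f(Ax).
\]
Define the quadratic forms
\begin{equation}
 R\eq\sum_{j=0}^\infty\Bigl(\frac N{N+1}\Bigr)^j\Lop^j(w^2),\qquad
 U\eq V-\frac{R}{2(N+1)},\qquad\Delta(x)\eq U(Ax)-U(Cx).
 \label{eq:RU}
\end{equation}
The series converges, as shown in the proof of Theorem~\ref{thm:rate}.

\begin{alg}[Running account]
\label{alg:two}
Set $Z_0=R(x)/(2N(N+1))$ and $\kappa=(\tau-q)/(q(1-q))$. For $i=0,\dots,N-1$:
\begin{enumerate}
\item Set $\xi_i=1$ if $\Delta(x'_i)>\kappa Z_i$, and $\xi_i=0$ otherwise.
\item Set $u_i=-\xi_iw(x'_i)$ and $Z_{i+1}=Z_i+(\xi_i-q)\Delta(x'_i)$.
\end{enumerate}
\end{alg}

Each algorithm makes one pass through the horizon. Both use only the current
state, so no acknowledgments are needed.

\section{Stability and Sparsity Analysis}
\label{sec:stability}

\begin{thm}[Order-independent sparsity]
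\label{thm:spaced}
For every integer $\ell\ge1$ with $\ell q_\star<1/9$, Algorithm~\ref{alg:one} is
quadratically stabilizing, with $P$ and $\alpha$ independent of $N$. Its packets
have at most $\lceil N/(\ell+1)\rceil$ nonzero entries. Consequently, every
reachable single-input plant satisfies
\begin{equation}
 s_N(A,B)\le\max\{1,\lceil9q_\star N\rceil\},\qquad N\ge1.
 \label{eq:upper}
\end{equation}
\end{thm}

\begin{proof}
By \eqref{eq:ric} and \eqref{eq:square}, $(1-q_0)V(Ax)\le V(x)$. Since
$(1-q_0)^\ell\ge1-\ell q_0=8/9$, it follows that
\begin{equation}
 w(A^jx)^2\le V(A^{j+1}x)\le\tfrac98V(x),\qquad0\le j<\ell.
 \label{eq:growth}
\end{equation}
Define
\[
 R_\ell(x)\eq\sum_{j=0}^{\ell-1}\Bigl(1-\frac j\ell\Bigr)w(A^jx)^2,\qquad
 U_\ell\eq V-q_0R_\ell.
\]
By \eqref{eq:growth}, $\frac78V\le U_\ell\le V$, so $U_\ell$ is positive definite.
Let $y$ be a predicted state at which Step~1 does not apply. Write
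$w_j=w(A^jy)$ and $F=\sum_{j=1}^\ell w_j^2$.

Suppose that Step~2 applies, so that $F\ge2\ell w_0^2$. Since
$R_\ell(Ay)-R_\ell(y)=F/\ell-w_0^2$, inequality \eqref{eq:ric} gives
\[
 U_\ell(Ay)\le U_\ell(y)-\delta V(y)+q_0(2w_0^2-F/\ell)\le(1-\delta)U_\ell(y).
\]

Suppose instead that Step~3 applies, so that $F<2\ell w_0^2$. The input is $-v$,
where $v=(1+\theta)w_0$ and $|\theta|\le1/10$, and $\ell$ zeros follow. As far as
the horizon extends, the next states are $z_j=A^j(Ay-vB)$, $j=0,\dots,\ell$. By
\eqref{eq:square} and \eqref{eq:ric},
\[
 V(z_0)=V(Ay)-(1-\theta^2)w_0^2\le(1-\delta)V(y)+(q_0-0.99)w_0^2.
\]
We have $w(z_j)=w_{j+1}-v\,w(A^jB)$. The triangle inequality and
\eqref{eq:growth} with $x=B$ yield
\[
 \sum_{j=0}^{\ell-1}w(z_j)^2\le
 \Bigl(\sqrt{2\ell}+1.1\sqrt{9\ell/8}\Bigr)^2w_0^2\le6.7\,\ell w_0^2.
\]
Hence \eqref{eq:ric} gives $V(z_j)\le V(z_0)+6.7\,q_0\ell w_0^2$ for
$0\le j\le\ell$. Moreover,
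$R_\ell(y)\le w_0^2+(1-1/\ell)F\le(2\ell-1)w_0^2$. Using
$V(y)=U_\ell(y)+q_0R_\ell(y)$, we obtain
\[
 U_\ell(z_j)\le V(z_j)\le U_\ell(y)-\delta V(y)+(8.7\,q_0\ell-0.99)w_0^2
 \le(1-\delta)U_\ell(y),
\]
because $8.7/9<0.99$.

The prediction is a concatenation of segments of these two kinds, the last of
which may be cut short. Thus \eqref{eq:qs} holds with $\|x\|_P^2=U_\ell(x)$ and
$\alpha=1-\delta$. Nonzero entries are at least $\ell+1$ positions apart, which
gives the count.

If $0<q_\star<1/9$, then the largest admissible $\ell$ has
$(\ell+1)q_\star\ge1/9$, and \eqref{eq:upper} follows. If $q_\star=0$, take
$\ell=N$. If $q_\star\ge1/9$, use \eqref{eq:trivial}.
\end{proof}

The next result removes the factor $9$, at the price of an additive term. It shows
that the critical actuation rate for mean-square stability suffices,
asymptotically in $N$ and uniformly over plants, for the deterministic requirement
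\eqref{eq:qs}.

\begin{thm}[Long horizons]
\label{thm:rate}
Let $\tau$ be given by \eqref{eq:tau}. If $\tau<1$, then Algorithm~\ref{alg:two}
is quadratically stabilizing and its packets have fewer than $\tau N$ nonzero
entries. Consequently, every reachable single-input plant satisfies
\[
 s_N(A,B)\le q_\star N+2+\sqrt{2(q_\star N+2)\ln(34N^3)}+2\ln(34N^3).
\]
\end{thm}

\begin{proof}
The right side equals $\tau N$, so for $\tau\ge1$ the bound follows from
\eqref{eq:trivial}. Assume that $\tau<1$.

\emph{Stability.} Put $D(x)\eq V(x)-V(Ax)+q_0w(x)^2$, so that $D\ge\delta V$. By
\eqref{eq:square}, $\Lop V=V-D-w^2/N$. Since $\Lop$ preserves nonnegativity,
telescoping gives $\sum_j\Lop^j(w^2)\le NV$. Hence $R$ is well defined,
$0\le R\le NV$, and $V/2\le U\le V$. From $\Lop R=\frac{N+1}N(R-w^2)$ we get
\[
 \Lop U=U-D-m,\qquad m\eq\frac{w^2}{2N}+\frac{R}{2N(N+1)}.
\]
Since $U(x'_{i+1})=(\Lop U)(x'_i)-(\xi_i-q)\Delta(x'_i)$, summation gives
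\begin{equation}
 U(x'_i)+Z_i=U(x)+Z_0-\sum_{j<i}(D+m)(x'_j).
 \label{eq:account}
\end{equation}
The choice of $\xi_i$ ensures that
\begin{equation}
 Z_{i+1}\ge\frac\tau qZ_i\quad\text{if }\xi_i=1,\qquad
 Z_{i+1}\ge\frac{1-\tau}{1-q}Z_i\quad\text{if }\xi_i=0.
 \label{eq:mult}
\end{equation}
Thus $Z_i\ge0$ for all $i$. As $Z_0\le m(x)$, identity \eqref{eq:account} yields
$U(x'_i)\le U(x)-D(x)\le(1-\delta)U(x)$ for $1\le i\le N$. This is \eqref{eq:qs}.

\emph{A bound on the account.} For any trajectory $y_{j+1}=Ay_j-v_jB$, define
\[
 \Phi(y)\eq\sum_{j<N}\bigl(2v_jw(y_j)-v_j^2-q_0w(y_j)^2\bigr)
 =V(y_0)-V(y_N)-\sum_{j<N}D(y_j),
\]
where the equality follows from \eqref{eq:square}. Write $w_j=w(x'_j)$. By
\eqref{eq:account} and \eqref{eq:RU},
\begin{equation}
 Z_N-Z_0\le\Phi(x')+\frac{R(x'_N)}{2N}-\frac1{2N}\sum_{j<N}w_j^2.
 \label{eq:ZN}
\end{equation}
Compare $x'$ with a trajectory $\hat x$ from the same initial state, driven by the
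inputs $-\hat\xi_j\hat w_j$. Here $\hat w_j=w(\hat x_j)$, and the
$\hat\xi_j\in\{0,1\}$ are arbitrary. The difference $y=x'-\hat x$ is a trajectory
starting at $0$, so $\Phi(y)\le-V(y_N)$. Expanding the quadratic form gives
\begin{align*}
 \Phi(x')-\Phi(y)
 &=\sum_{j<N}\Bigl(2(\xi_j+\hat\xi_j-\xi_j\hat\xi_j-q_0)w_j\hat w_j
   -(\hat\xi_j-q_0)\hat w_j^2\Bigr)\\
 &\le\sum_{j<N}\bigl(2|w_j\hat w_j|+\hat w_j^2\bigr)
 \le\sum_{j<N}\Bigl(\frac{w_j^2}{2N}+(2N+1)\hat w_j^2\Bigr).
\end{align*}
Also $R(x'_N)\le2R(y_N)+2R(\hat x_N)\le2NV(y_N)+2R(\hat x_N)$. On substitution
into \eqref{eq:ZN}, the terms in $V(y_N)$ and $w_j^2$ cancel, and we find
\[
 Z_N-Z_0\le3N\Bigl(\sum_{j<N}\hat w_j^2+R(\hat x_N)\Bigr).
\]
Now let the $\hat\xi_j$ be independent and equal to $1$ with probability $q$. With
$\gamma=N/(N+1)$, definition \eqref{eq:RU} gives
$R(x)=\Ex\bigl[\sum_{j<N}\gamma^j\hat w_j^2+\gamma^NR(\hat x_N)\bigr]$. Since
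$\gamma^N>1/e$, taking expectations shows that
\begin{equation}
 Z_N\le Z_0+3eNR(x)=\bigl(1+6eN^2(N+1)\bigr)Z_0\le e^\Lambda Z_0.
 \label{eq:cap}
\end{equation}

\emph{Sparsity.} If $Z_0=0$, then $R(x)=0$, so $w(A^jx)=0$ for all $j$. Then
$\Delta$ vanishes along the free response and the packet is zero. Let $Z_0>0$, and
suppose that $\sum_i\xi_i\ge\tau N$. By \eqref{eq:mult},
\[
 \frac1N\ln\frac{Z_N}{Z_0}\ge\tau\ln\frac\tau q+(1-\tau)\ln\frac{1-\tau}{1-q}
 =\int_q^\tau\frac{\tau-t}{t(1-t)}\,dt\ge\frac{(\tau-q)^2}{2\tau}.
\]
From \eqref{eq:tau},
$(\tau-q)^2-2\tau\Lambda/N=(2\Lambda/N)\sqrt{2q\Lambda/N}>0$. Hence
$Z_N>e^\Lambda Z_0$, which contradicts \eqref{eq:cap}.
\end{proof}

\begin{rem}
In both theorems the matrix $P$ is part of the design. The factor $\alpha$ depends
on the plant and may be close to $1$. We do not claim a uniform decay rate, nor
near-optimality for a prescribed quadratic cost.
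\end{rem}

\section{Lower Bounds on Sparsity}
\label{sec:lower}

\subsection{Convex Invariant Sets}
We say that a packet law \emph{keeps $\Kb$ invariant} if $x\in\Kb$ implies
$x'_1,\dots,x'_N\in\Kb$. A quadratically stabilizing law keeps an ellipsoid
invariant. We allow any convex body, so the bound below also covers laws whose
Lyapunov function is a polyhedral or other norm.

For $M\ge1$, the \emph{cyclic plant} of order $n$ is
\begin{equation}
 Ae_i=e_{i+1}\quad(i<n),\qquad Ae_n=Me_1,\qquad B=e_1.
 \label{eq:cyclic}
\end{equation}
It is reachable, satisfies $A^n=MI$, and has Mahler measure $M$.

\begin{lem}
\label{lem:vol}
Let $r\ge1$ and $0\le s<n$ be integers with $rn\le N$. Suppose that a law with at
most $s$ nonzero entries per packet keeps a convex body $\Kb$ invariant for the
plant \eqref{eq:cyclic}. Then $M^{r(n-s)}\le\binom ns^2$.
\end{lem}

\begin{proof}
Every $A^jB$ is a multiple of a coordinate vector. Hence $x'_{rn}-M^rx$ lies in one
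of the $\binom ns$ coordinate subspaces $E$ of dimension $s$. It follows that
$\Kb$ is covered by the sets $\Kb_E\eq\Kb\cap(M^{-r}\Kb+E)$.

Let $\Pi$ be the orthogonal projection onto $E^\perp$. The inequality of Rogers
and Shephard \cite{RogShe58} states that, for any convex body $\Kb$,
\[
 \vol_{n-s}(\Pi\Kb)\cdot\max_y\vol_s\bigl(\Kb\cap(y+E)\bigr)
 \le\binom ns\vol_n(\Kb).
\]
Since $\Pi\Kb_E\subseteq M^{-r}\Pi\Kb$, Fubini's theorem gives
$\vol_n(\Kb_E)\le M^{-r(n-s)}\binom ns\vol_n(\Kb)$. For $s=0$ this bound is
immediate. Summing over $E$ proves the claim.
\end{proof}

\begin{thm}[Necessary sparsity]
\label{thm:lower}
Let $M>1$ and let $N,\bar n\ge1$ be integers. There is a reachable single-input
plant, of order at most $\bar n$ and with Mahler measure $M$, for which every
packet law that keeps some convex body invariant satisfies
\[
 \max_x\|\vu(x)\|_0\ge\min\bigl\{\bar n/2,\;(1-M^{-1/10})N\bigr\}.
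\]
\end{thm}

\begin{proof}
Denote the left side by $s$. First let $M\le2^{10}$. Put
$r=\lceil4/\log_2M\rceil$, so that $M^r\ge16$. We claim that
\begin{equation}
 1-M^{-1/10}\le\frac1{2r}.
 \label{eq:r}
\end{equation}
For $r=1$ this follows from $M\le2^{10}$. For $r\ge2$ we have
$\log_2M<4/(r-1)$, so the left side is less than $1-2^{-0.4/(r-1)}$. This is below
$1/4$ if $r=2$, and below $0.28/(r-1)\le1/(2r)$ if $r\ge3$.

If $N<r$, take the scalar plant $A=M$, $B=1$. It needs $s\ge1>N/(2r)$. Otherwise,
take \eqref{eq:cyclic} with $n=\min\{\bar n,\lfloor N/r\rfloor\}$. If $s\le n/2$,
then $M^{r(n-s)}\ge4^n>\binom ns^2$, contrary to Lemma~\ref{lem:vol}. Thus
$s\ge(n+1)/2\ge\min\{\bar n/2,N/(2r)\}$. In both cases \eqref{eq:r} gives the
result.

Now let $M>2^{10}$, and take \eqref{eq:cyclic} with $n=\min\{\bar n,N\}$. If
$t\eq n-s$ is positive, then Lemma~\ref{lem:vol} with $r=1$ gives
$M^t\le(en/t)^{2t}$. Hence $t\le enM^{-1/2}\le nM^{-1/10}$. In any case
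$s\ge(1-M^{-1/10})n$, which suffices because $1-M^{-1/10}>1/2$.
\end{proof}

\begin{cor}[Worst-case sparsity]
\label{cor:main}
For $M>1$, let $S$ be the maximum of $s_N(A,B)$ over all reachable single-input
plants of order at most $n$ with Mahler measure $M$. Then
\[
 \tfrac1{20}\min\{n,\lceil q_\star N\rceil\}\le S\le
 9\min\{n,\lceil q_\star N\rceil\}.
\]
\end{cor}

\begin{proof}
The upper bound follows from \eqref{eq:trivial} and \eqref{eq:upper}. Since
$q_\star\le20(1-M^{-1/10})$, Theorem~\ref{thm:lower} shows that the integer $20S$
is at least $\min\{n,q_\star N\}$.
\end{proof}

\subsection{Plants with Separated Unstable Modes}
The plants \eqref{eq:cyclic} are resonant, in that a power of $A$ is a multiple of
the identity. For quadratic Lyapunov functions, resonance is not needed, provided
that a logarithmic factor is conceded.

\begin{thm}[Separated modes]
\label{thm:sep}
Let $0<h\le1$. Suppose that $A$ has $\nu\ge1$ eigenvalues in the annulus
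$e^h\le|\lambda|\le e^{2h}$ whose arguments are at pairwise distance at least $h$
on the circle. Then $s=s_N(A,B)$ satisfies
\[
 s\ln(eN/s)\ge c_0\,\nu\min\{1,Nh\},
\]
where $c_0>0$ is an absolute constant.
\end{thm}

\begin{proof}
Since $A$ is unstable, $1\le s\le N$. We first prove an Ingham-type inequality for
the free response \cite{Ing36}, and then count supports.

By greedy selection, choose $p\ge\nu/2000$ of the given eigenvalues, say
$\lambda_1,\dots,\lambda_p$, whose angular distances $\varphi_{ij}$, $i\ne j$, are
at least $1000h$. Let $b=\lceil6/h\rceil$, so that $6\le bh\le7$. Define
\[
 g(z)\eq\frac1b\sum_{m=0}^{b-1}z^m=\frac{z^b-1}{b(z-1)},\qquad
 g(z)^2=\sum_{m=0}^{2b-2}\omega_mz^m,\qquad
 G_{ij}\eq g(\bar\lambda_i\lambda_j)^2.
\]
The weights $\omega_m$ are positive and sum to $1$. We have
$|\lambda_i|^2-1\le e^{4h}-1\le54h$ and
$|\bar\lambda_i\lambda_j-1|\ge2\varphi_{ij}/\pi$. Therefore
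\[
 g(|\lambda_i|^2)\ge\frac{|\lambda_i|^{2b}}{108\,bh}\ge\frac{e^{12}}{756},\qquad
 |g(\bar\lambda_i\lambda_j)|\le\frac{\pi|\lambda_i\lambda_j|^b}{b\,\varphi_{ij}}
 \quad(i\ne j).
\]
It follows that $G_{ii}\ge2000$ and
\[
 \sum_{j\ne i}\frac{|G_{ij}|}{\sqrt{G_{ii}G_{jj}}}
 \le\sum_{j\ne i}\Bigl(\frac{340h}{\varphi_{ij}}\Bigr)^2
 \le2\sum_{k\ge1}\Bigl(\frac{0.34}k\Bigr)^2<\frac12.
\]
By diagonal dominance, the Hermitian matrix $G$ satisfies $G\ge1000I$.

Fix a law which attains $s$, with matrix $P$, and extend $\|\cdot\|_P$ to a
Hermitian norm on $\mathbb C^n$. Let $v_i$ be an eigenvector for $\lambda_i$ with
$\|v_i\|_P=1$. For $\zeta\in\mathbb C^p$, put $x=\sum_i\zeta_iv_i$. Give sequences
$(y_m)_{m=0}^{2b-2}$ the squared norm $\sum_m\omega_m\|y_m\|_P^2$. The Schur product
theorem, applied to $G-1000I$ and $(v_i^*Pv_j)$, shows that
\begin{equation}
 \sum_m\omega_m\|A^mx\|_P^2=\sum_{i,j}\bar\zeta_i\zeta_jG_{ij}\,v_i^*Pv_j
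 \ge1000\|\zeta\|_2^2.
 \label{eq:free}
\end{equation}

Run $t=\lceil2b/N\rceil$ full packets in succession from $\operatorname{Re}x$, and
likewise from $\operatorname{Im}x$. By \eqref{eq:qs}, this gives a complex
trajectory from $x$ whose squared norm is at most $\|x\|_P^2$. Put $d=2ts$. The
input is supported in a set $I$ of at most $d$ instants, which belongs to a fixed
family of at most $\binom Ns^{2t}\le(eN/s)^d$ sets.

For each $I$, the responses from the zero state to inputs supported in $I$ form a
subspace of dimension at most $d$. Let $H_I(\zeta)$ be the squared distance from
the free response $(A^mx)_m$ to this subspace. We have shown that every $\zeta$
satisfies $H_I(\zeta)\le\|x\|_P^2$ for some $I$. The form $H_I$ is positive
semidefinite, and it differs from the form in \eqref{eq:free} by one of rank at
most $d$. So at least $p-d$ of its eigenvalues are at least $1000$.

Suppose that $d\le p/2$, and let $\zeta$ be standard complex Gaussian. In an
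eigenbasis of $H_I$, the squared moduli of its coordinates are independent
exponential variables with mean $1$. Thus
\[
 \Pr\{H_I(\zeta)\le2p\}\le e^p\,\Ex\,e^{-H_I(\zeta)/2}\le e^p\,501^{-p/2}\le e^{-2p}.
\]
On the other hand, $\Ex\|x\|_P^2=p$, so $\|x\|_P^2\le2p$ with probability at least
$1/2$. The union bound gives $(eN/s)^de^{-2p}\ge1/2$, whence $d\ln(eN/s)\ge p$.

If instead $d>p/2$, then $d\ln(eN/s)>p/2$. In both cases
$s\ln(eN/s)\ge p/(4t)$. Since $t\le1+14/(Nh)\le15/\min\{1,Nh\}$, the theorem holds
with $c_0=1/120000$.
\end{proof}

If these $\nu$ eigenvalues are the only ones outside the unit circle, then
$\ln M\le2\nu h$. For every such plant and every $N\le1/h$,
Theorems~\ref{thm:spaced} and~\ref{thm:sep} therefore give
\[
 \frac{c_0}{2}\,\frac{N\ln M}{\ln(eN)}\le s_N(A,B)\le\lceil18N\ln M\rceil.
\]

\section{Comparison with the $\ell^0$ Design}
\label{sec:example}
The design of \cite{NQO12,NQO14} minimizes $\|\vu\|_0$ subject to
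\begin{equation}
 J(x,\vu)\eq\|x'_N\|_P^2+\sum_{i=1}^{N-1}\|x'_i\|_Q^2\le x^\top(P-Q+\E)x,
 \label{eq:feas}
\end{equation}
and OMP also returns a packet which satisfies \eqref{eq:feas}. The tuning in
\cite[Theorem~4.2]{NQO12} is as follows. The matrix $Q>0$ is arbitrary, $P>0$
solves
\begin{equation}
 P=A^\top PA-A^\top PB(B^\top PB)^{-1}B^\top PA+Q,
 \label{eq:cheap}
\end{equation}
and, with $\rho\eq1-\lambda_{\min}(QP^{-1})\in[0,1)$,
\begin{equation}
 0<\E<\frac{(1-\rho)^2}{c_1(1-\rho^N)}\,P.
 \label{eq:tol}
\end{equation}
Here $c_1$ is the maximum of $\|x'_i\|_P^2/J(0,\vu)$ over $1\le i\le N$ and
$\vu\ne0$, for predictions started at $x=0$. Taking $\vu=[0,\dots,0,1]^\top$ shows
that $c_1\ge1$.

The next theorem shows that the freedom in $Q$ and $\E$ does not always lead to
any zeros at all.

\begin{thm}[Dense packets under every tuning]
\label{thm:dense}
Consider the plant \eqref{eq:cyclic} with $M\ge1$ and $n\ge3N$. For all $Q,P>0$ and
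$\E$ satisfying \eqref{eq:cheap} and \eqref{eq:tol}, there is a state $x$ at which
every packet satisfying \eqref{eq:feas} has $N$ nonzero entries. If
$9q_\star N\le1$, then $s_N(A,B)=1$ for the same plant.
\end{thm}

\begin{proof}
Let $\beta=B^\top PB$ and $f(x)=\beta^{-1/2}B^\top PAx$. By \eqref{eq:cheap},
\begin{equation}
 \|Ax+Bu\|_P^2=x^\top(P-Q)x+\bigl(f(x)+\sqrt\beta\,u\bigr)^2.
 \label{eq:complete}
\end{equation}
Summing along the prediction turns \eqref{eq:feas} into
\begin{equation}
 \|z(x)+T\vu\|_2^2\le x^\top\E x,\qquad z(x)\eq\bigl(f(A^ix)\bigr)_{i=0}^{N-1}.
 \label{eq:feas2}
\end{equation}
Here $T$ does not depend on $x$, and it is lower triangular with diagonal entries
$\sqrt\beta$.

Let $d_0,\dots,d_{N-1}$ be the rows of $T^{-1}$, transposed and scaled to unit
length. Following Bang \cite{Ban51}, choose signs $\sigma_j$ which maximize
$\|\sum_j\sigma_jd_j\|_2$, and put $z=N^{-1}\sum_j\sigma_jd_j$. Reversing one sign
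cannot increase the norm, so $\sigma_jd_j^\top\sum_{i\ne j}\sigma_id_i\ge0$. Hence
\begin{equation}
 \|z\|_2\le1,\qquad|d_j^\top z|\ge1/N\quad\text{for all }j.
 \label{eq:bang}
\end{equation}

Since $P-Q\le\rho P$, identity \eqref{eq:complete} gives
$\|Ax\|_P^2\le\rho\|x\|_P^2+f(x)^2$. Iterating $n$ times and using $A^n=MI$ with
$M\ge1$, we obtain
\[
 (1-\rho^n)\|x\|_P^2\le\sum_{i=0}^{n-1}\rho^{n-1-i}f(A^ix)^2.
\]
Thus $x\mapsto(f(A^ix))_{i=0}^{n-1}$ is injective, and hence onto $\R^n$. Choose
$x$ with $z(x)=z$ and $f(A^ix)=0$ for $N\le i<n$. Then
$0<\|x\|_P^2\le\rho^{n-N}/(1-\rho^n)$, and in particular $\rho>0$. The
arithmetic--geometric mean inequality gives
$(1-\rho^m)/(1-\rho)\ge m\rho^{(m-1)/2}$. Using this for $m=n$ and $m=N$, together
with \eqref{eq:tol}, we get
\[
 x^\top\E x<\frac{(1-\rho)^2\rho^{n-N}}{(1-\rho^N)(1-\rho^n)}
 \le\frac{\rho^{(n-3N+2)/2}}{nN}<\frac1{N^2}.
\]
If $u_j=0$ for some $j$, then $d_j^\top T\vu=0$, and \eqref{eq:bang} gives
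$\|z+T\vu\|_2\ge1/N$. This violates \eqref{eq:feas2}, which proves the first claim.

The second claim follows from \eqref{eq:upper}, since zero packets do not
stabilize this plant.
\end{proof}

As an example, take $M=1.001$, $N=50$ and $n=150$. All $150$ modes are unstable,
and $9q_\star N<0.9$. Under each admissible tuning, the $\ell^0$ design and OMP send
$50$ nonzero entries at some state. Algorithm~\ref{alg:one} with $\ell=49$ never
sends more than one, and that entry may be rounded by up to $10$ percent.

\section{Conclusion}
\label{sec:conclusion}
For reachable single-input plants of order at most $n$ with Mahler measure $M>1$,
the worst-case number of nonzero entries in a quadratically stabilizing packet is
$\min\{n,\lceil(1-M^{-2})N\rceil\}$, up to absolute constants. Deadbeat control and
a threshold rule together attain this order, and no law with a convex invariant
body improves on it. The $\ell^0$ design can exceed the least possible number by
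the full factor $N$.

The lower bounds say nothing about controllers without a convex invariant body.
With the order unrestricted and $N\to\infty$, our results place the worst-case
fraction of nonzero entries between $1-M^{-1/10}$ and $1-M^{-2}$. Its exact value
remains open, as does a characterization of $s_N(A,B)$ for an arbitrary individual
plant.

\end{document}
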